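# On the Top Speed of a Rolling Ball Robot Actuated by Internal Point Masses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ball actuated by $n$ point masses on internal rails must roll without hopping or slipping on a floor with friction coefficient $\mu$, while its motors are unlimited. With one mass on a generic rail, in a shell with distinct principal moments of inertia, the ball has a top speed. The same holds for two or three masses on sufficiently short generic rails, and for four masses on a nonempty open set of rails. With five or more masses on generic rails, however light the masses and short the rails, there is no top speed. The center of mass can then follow any smooth horizontal rest-to-rest trajectory allowed by friction while the shell barely turns, and the infimum of the time needed to move a distance $D$ from rest to rest is $2\sqrt{D/(\mu g)}+O(D^{-1/2})$.

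***Keywords:*** rolling ball robots, minimum time, static friction, nonholonomic mechanics

## 1 Introduction

### 1.1 Motivation and Methodology

The video game hero Sonic the Hedgehog curls into a ball when he wants to go fast. Real rolling ball robots are slower. Rollbot, driven by one mass moving on a circle, traveled at about 2 cm/s [5], and its redesigned successor averaged 0.87 m/s over a long indoor route [6]. Stronger motors help only as long as the ball keeps its grip on the floor.

Putkaradze and Rogers [1] formulated the optimal control of a ball actuated by point masses on rails of arbitrary shape. Their performance index includes the duration of the maneuver, and they remark that their controlled equations of motion do not keep the normal force positive. Suppose, then, that the motors are unlimited but that the ball may neither hop nor slip. Does it have a top speed, and how does the answer depend on the number of masses?

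Our approach rests on a count. The floor supplies only a bounded impulse per unit time, so the linear and angular momenta of a fast ball are nearly constant. This imposes six conditions on $n+3$ velocities. For $n\le4$, at most one direction typically remains free, and vibrating along one direction has no net effect. For $n=5$, two directions remain free, and their Lie brackets can move the ball.

### 1.2 Background

The equations of motion were derived in [2], the contact forces in [3], and optimal maneuvers were computed in [4]. The formulas of [3], the work closest to ours, test whether a given motion hops or slips. Loss of contact for unactuated bodies is a classical subject, from Littlewood's hopping hoop [7] to general detachment conditions [8]. When the contact force is unrestricted, internal actuation can speed up the Chaplygin sleigh [9] and the Chaplygin top [10]. Controllability of balls with sliders and rotors is studied in [11]. We know of no earlier work that bounds the speed of this robot over all controls or shows that it can approach the limit set by friction.

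Our construction for five masses uses three known ideas: reorientation at zero momentum, as in the falling cat [12], approximation of paths by oscillatory controls [13], and linearization along a loop, as in Coron's return method [14].

### 1.3 Contributions and Outline

The main contribution is that five is the least number of masses for which generic rails allow travel at the friction limit. Corollary 4.3 states this precisely, for rails that are arcs and shells with distinct principal moments.

Section 2 recalls the model. Section 3 proves speed limits for a disk whose center of mass cannot reach or encircle its center, for a ball with distinct principal moments and one generic rail, and for a ball with two to four short rails satisfying an explicit condition. Section 4 treats five or more masses. Section 5 lists open cases, and Appendix A contains the calculations behind two genericity lemmas.

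## 2 Equations of Motion and Contact Conditions

### 2.1 Equations of Motion for the Rolling Ball

**Physical assumptions and notation.** We use the model of [1] without external force. The shell has radius $r$, mass $m_0>0$, and positive definite central inertia tensor $\mathbb I=\operatorname{diag}(d_1,d_2,d_3)$ in body axes $E_1,E_2,E_3$. Its center of mass is at $\zeta_0$, $|\zeta_0|<r$, measured from the geometric center (GC). For $1\le i\le n$, a mass $m_i>0$ is at $\zeta_i(\theta_i)$. The rail $\zeta_i$ is a smooth immersion of a compact interval or circle $\Theta_i$ into the open ball. As in [1], spinning about the vertical meets no resistance and collisions between masses are ignored.

The shell and masses are fixed throughout. A *design* is a choice of rails. A property is *generic* if it holds on an open dense set of designs in the $C^\infty$ topology.

Let $\Theta=\prod\Theta_i$ and $q=(\Lambda,\theta)\in Q=SO(3)\times\Theta$, where $\Lambda$ is the orientation. Let $\Omega$ be the body angular velocity, $\omega=\Lambda\Omega$, $\Gamma=\Lambda^{-1}e_3$, and $M=\sum_{i=0}^n m_i$. The GC has velocity $\omega\times re_3$. Put
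$$c=\frac1M\sum_{i=0}^n m_i\zeta_i,\qquad s=r\Gamma+c,\qquad h=\Gamma\cdot c,\qquad \mathbb I_c=\mathbb I-\sum_{i=0}^n m_i\widehat{(\zeta_i-c)}^{\,2}.$$
Thus $h$ is the height above the GC of the center of mass (CM) of the whole system, and $\mathbb I_c$ is the inertia tensor about the CM. The horizontal position of the CM is $x\in\mathbb R^2$. The ball is *balanced* at $\theta$ if $c\times\mathbb I_cc=0$, that is, if a central principal axis passes through the GC.

**Momenta and equations of motion.** In the body frame, the linear momentum and the angular momentum about the CM are
$$P=M\Omega\times s+\sum_{i=1}^n m_i\dot\theta_i\zeta_i',\qquad K=\mathbb I_c\Omega+\sum_{i=1}^n m_i(\zeta_i-c)\times\dot\theta_i\zeta_i'.\tag{2.1}$$
Their spatial versions $p=\Lambda P=M(\dot x,\dot h)$ and $k=\Lambda K$ satisfy
$$\dot p=F-Mge_3,\qquad \dot k=-\Lambda s\times F,\tag{2.2}$$
where $F$ is the contact force. Eliminating $F$ gives the uncontrolled equations of motion of [1,2,3]. A *motion* is a solution $q(t)$ with Lipschitz velocity. No fixed bound is imposed on the control $\ddot\theta$.

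**Null velocities.** Write $(p,k)=\Pi(\dot q)$, so that $\Pi$ is an $\mathbb R^6$-valued one-form on $Q$. Eliminating $\Omega$ from (2.1) gives
$$P-M(\mathbb I_c^{-1}K)\times s=\sum_{i=1}^n\dot\theta_iA_i,\qquad A_i=W_i\zeta_i',\tag{2.3}$$
where $W_iv=m_i\left[v+Ms\times\mathbb I_c^{-1}\left((\zeta_i-c)\times v\right)\right]$. A velocity in $\ker\Pi$ is called *null*. Null velocities correspond one-to-one to solutions of $\sum\dot\theta_iA_i=0$. They annihilate the quadratic form
$$S(\dot\theta)=\Big(\sum m_i\dot\theta_i\zeta_i'\Big)\cdot\Big(\mathbb I_c^{-1}\sum m_i(\zeta_i-c)\times\dot\theta_i\zeta_i'\Big),\tag{2.4}$$
since its two factors are then $-M\Omega\times s$ and $-\Omega$. Note that $S$ does not depend on $\Lambda$.

### 2.2 Contact Conditions

Let $N=F_3$ and $0<\mu<\infty$. A motion is *$\mu$-admissible* if $|(F_1,F_2)|\le\mu N$ almost everywhere, which includes $N\ge0$. A *maneuver* is a motion on $[a,b]$ with $\dot q(a)=\dot q(b)=0$. Let $T_\mu(D)\in[0,\infty]$ be the infimum of $b-a$ over $\mu$-admissible maneuvers with $|x(b)-x(a)|=D$.

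A design *has a speed limit* if there is a constant $C$ such that, for every $\mu$, every $\mu$-admissible maneuver satisfies
$$|\dot x|\le C(1+\mu)\sqrt{gr}.\tag{2.5}$$
In that case $T_\mu(D)$ grows at least linearly in $D$.

**Lemma 2.1.** *Every $\mu$-admissible maneuver satisfies*
$$|\dot h|\le2\sqrt{gr},\qquad |x(b)-x(a)|\le\tfrac14\mu g(b-a)^2+4\mu r.$$

*Proof.* Since $N=M(\ddot h+g)\ge0$, the quantity $\frac12\dot h^2+gh$ is nondecreasing while $\dot h>0$ and nonincreasing while $\dot h<0$. Compare it with its value at the next zero of $\dot h$ in the first case, and at the previous zero in the second. As $|h|<r$, this gives $\frac12\dot h^2\le2gr$.

Integrating $|\ddot x|\le\mu(\ddot h+g)$ from either end gives $|\dot x|\le\mu[g(t-a)+\dot h]$ and $|\dot x|\le\mu[g(b-t)-\dot h]$. Integrate these over the first and second halves of $[a,b]$, respectively. ∎

## 3 Speed Limits

### 3.1 Speed Limit for the Rolling Disk

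We begin with the planar case of [1], where an explicit bound is available. The disk has orientation angle $\phi$, its GC is at $z=z_a-r(\phi-\phi_a)$, and $c$ lies in the $E_1$-$E_3$ plane.

**Proposition 3.1.** *Suppose $|c|\ge\rho>0$ and $c=|c|(\cos\alpha,0,\sin\alpha)$ for a continuous function $\alpha:\Theta\to\mathbb R$. Then, for any $n$, every motion of the disk with $N\ge0$ satisfies*
$$|z(b)-z(a)|\le\frac{\pi r}{2}\sqrt{\frac g\rho}\,(b-a)+r(4\pi+\max\alpha-\min\alpha).$$

*Proof.* We have $h=|c|\sin\psi$ with $\psi=\phi+\alpha$. Suppose $\psi$ passes between consecutive points of $-\pi/2+2\pi\mathbb Z$ in time $\tau$. Then $h\le-\rho$ at both ends and $h\ge\rho$ somewhere in between. Since $\ddot h\ge-g$, this requires $2\rho\le g\tau^2/8$, so $\tau\ge4\sqrt{\rho/g}$. There are at least $|\psi(b)-\psi(a)|/(2\pi)-2$ nonoverlapping passages, and the bound follows. ∎

The hypothesis holds for short rails around any position with $c\ne0$. On such rails, no number of masses lets the disk sustain an arbitrarily high speed.

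### 3.2 The Rolling Ball at High Speed

In the rest of this section, units are chosen so that $M=r=g=1$. A *coasting sequence* is a sequence of $C^1$ paths $q^j:[0,L_j]\to Q$ such that $L_j\to\infty$ and $\sup|\Pi(\dot q^j)-\Pi_*|\to0$ for a constant unit vector $\Pi_*\in\mathbb R^6$.

**Lemma 3.2.** *A design without a speed limit has a coasting sequence.*

*Proof.* By Lemma 2.1, $\int|F|\,dt\le5(1+\mu)$ over any part of a $\mu$-admissible maneuver of duration at most $1$. By (2.2), $(p,k)$ changes by at most $16(1+\mu)$ in that time.

If there is no speed limit, there are $\mu_j$-admissible maneuvers and times $t_j$ with $V_j=|(p,k)(t_j)|\ge j(1+\mu_j)$. For $j>16$, the maneuver cannot end before $t_j+1$. The momentum of the path $q(t_j+t/V_j)$, $0\le t\le V_j$, stays within $16/j$ of a unit vector. Pass to a subsequence along which these vectors converge. ∎

The next lemma shows that vibrations in a single null direction cannot hide an imbalance.

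**Lemma 3.3.** *Suppose $\dim\ker\Pi\le1$ on $SO(3)\times\{\theta^*\}$. If a coasting sequence has $\theta^j\to\theta^*$ uniformly on bounded time intervals, then the ball is balanced at $\theta^*$. The same holds if the paths belong to a sequence of designs converging to the given one.*

*Proof. Step 1: the limit is a rigid motion.* Extend the rails slightly if $\theta^*\in\partial\Theta$, and fix $q^*\in SO(3)\times\{\theta^*\}$. A nonzero null velocity has $\dot\theta\ne0$, so for some $l$ the form $\Pi$ is injective on $\ker d\theta_l$ at $q^*$. Choose a linear map $L:\mathbb R^6\to\mathbb R^{n+2}$ such that $(L\Pi,d\theta_l)$ is a coframe near $q^*$.

Let $X$ be the vector field with $L\Pi(X)=0$ and $d\theta_l(X)=1$. Take a coordinate box $(\tau,y)$ with $\tau=\theta_l-\theta_l^*$ and $X=\partial_\tau$. Since $dy(X)=0$, the components of $dy$ are smooth combinations of those of $L\Pi$. Hence $\dot y^j$ is uniformly bounded while $q^j$ is in the box, and $\tau^j\to0$.

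Finitely many smaller boxes cover $SO(3)\times\{\theta^*\}$. By the Arzelà–Ascoli theorem, a subsequence of $q^j$ therefore converges locally uniformly to a Lipschitz path $q=(\Lambda(t),\theta^*)$ on $[0,\infty)$. In each box, $\dot y^j\to\dot y$ weak-$*$ in $L^\infty$. Write
$$\Pi=f\,d\tau+\beta\,dy=dG+(\beta-\partial_yG)\,dy,\qquad G(\tau,y)=\int_0^\tau f(\tau',y)\,d\tau'.$$
Both $G$ and $\partial_yG$ vanish at $\tau=0$. Over any time interval spent in the box,
$$\int\Pi(\dot q^j)\,dt\longrightarrow\int\beta(0,y)\,\dot y\,dt=\int\Pi(\dot q)\,dt.$$
Thus $\Pi(\dot q)=\Pi_*$. If the designs vary, the coordinates and the functions $\beta,G$ converge smoothly, and the argument is unchanged.

*Step 2: such a rigid motion requires balance.* With $\Pi_*=(p,k)$, we have
$$p=M\omega\times(re_3+\Lambda c),\qquad k=\Lambda\mathbb I_c\Omega.$$
So $\Omega$ is a nonzero solution of Euler's equations for a free rigid body. We may assume $c\ne0$. If $\Omega\parallel c$ at all times, then $\Omega$ is constant because $|\mathbb I_c\Omega|$ is, and Euler's equations give $c\times\mathbb I_cc=0$.

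Since $h$ is bounded, $p_3=0$ and $h$ is constant. If $p\ne0$, the vector $\Lambda c$ has fixed length, has fixed height, and is orthogonal to $p$. It takes at most two values, so it is constant and $\Omega\parallel c$.

If $p=0$, then $\Omega=\lambda s$ with $|\lambda|$ bounded away from zero, and $\dot s=r\Gamma\times\Omega=\lambda s\times c$. Either $s\parallel c$, and we are done, or $s=\sigma c+v$, where $\sigma$ is constant and $v$ sweeps out a whole circle in $c^\perp$. Put $B=\mathbb I_c^2-\kappa\mathbb I_c$, where $\kappa$ is the constant $|\mathbb I_c\Omega|^2/(\Omega\cdot\mathbb I_c\Omega)$. Then $s\cdot Bs=0$ on this circle.

Suppose $\sigma=0$. Then $B$ maps $c^\perp$ into $\mathbb Rc$, so it has a kernel vector in $c^\perp$, which is an eigenvector of $\mathbb I_c$. The nonconstant solution $\Omega$ would pass through an equilibrium, which is impossible.

Hence $\sigma\ne0$. Comparing $v$ with $-v$ shows that $Bc=b_0c$ for some $b_0$, and that $B$ acts on $c^\perp$ as the scalar $-b_0\sigma^2|c|^2/|v|^2$. If $b_0=0$, then $B=0$ and $\mathbb I_c$ is scalar. Otherwise $\mathbb Rc$ is an eigenspace of $B$, and $\mathbb I_c$ commutes with $B$. In both cases $c\times\mathbb I_cc=0$. ∎

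### 3.3 Speed Limit for the Rolling Ball with One Mass

Let $n=1$ and write $\zeta=\zeta_1$. The following lemma is proved in Appendix A.1.

**Lemma 3.4.** *Suppose $d_1,d_2,d_3$ are distinct.*

1. *The positions $\zeta\in\mathbb R^3$ at which the ball is balanced form an algebraic set $\mathcal B$ of dimension at most one.*
2. *There is a nonzero polynomial $\mathcal P$ on $\mathbb R^{24}$, independent of the rail, with the following property. Over any interval of the rail on which $\mathcal P(\zeta,\zeta',\dots,\zeta^{(7)})$ has no zero, $\Pi$ is injective and every smooth path with constant $\Pi(\dot q)$ has $\dot\theta\equiv0$.*

**Theorem 3.5.** *Let $n=1$ and let $d_1,d_2,d_3$ be distinct. If the rail misses $\mathcal B$ and $\mathcal P$ does not vanish identically on any interval of it, then the design has a speed limit. These conditions are generic.*

*Proof.* Suppose there is a coasting sequence. We may assume $\theta^j(0)\to\theta^*$. Since $n=1$, we have $\dim\ker\Pi\le1$ everywhere. By Lemma 3.3, $\theta^j$ cannot converge to $\theta^*$ uniformly on bounded time intervals. Along a subsequence, all the $\theta^j$ therefore cross one nondegenerate compact interval $I$ within a fixed time. Shrink $I$ so that $\mathcal P\ne0$ on it.

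Over $I$, the form $\Pi$ has a smooth left inverse, so $\dot q^j$ is uniformly bounded there. A subsequence of the crossings converges to a Lipschitz path that crosses $I$ and satisfies $\Pi(\dot q)=\Pi_*$. Applying the left inverse shows that this path solves a smooth differential equation. This contradicts Lemma 3.4, and Lemma 3.2 gives the speed limit.

For genericity, consider the rails that miss $\mathcal B$ and along which $\mathcal P$ has only zeros of finite order. They form an open set, since $\Theta$ is compact. Given any rail, perturb it to make $\mathcal P\ne0$ at one point. Translate it slightly to miss $\mathcal B$, which is possible because $\mathcal B-\zeta(\Theta)$ has measure zero. Finally, approximate it by an analytic rail. This proves density. ∎

### 3.4 Speed Limit for the Rolling Ball with Two to Four Masses

**Theorem 3.6.** *Let $2\le n\le4$ and let $\theta^*$ be an interior point of $\Theta$. Suppose that*
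$$c\times\mathbb I_cc\ne0\ \text{ at }\theta^*,\qquad \dim\ker\Pi\le1\ \text{ on }SO(3)\times\{\theta^*\}.\tag{3.1}$$
*Then there is $\varepsilon>0$ such that this design and all sufficiently close designs have a speed limit once their rails are cut down to $|\theta_i-\theta_i^*|\le\varepsilon$. For every shell and all masses, (3.1) is generic if $n=2,3$ and holds on a nonempty open set of designs if $n=4$.*

*Proof.* If the first assertion fails, there are designs converging to the given one that have no speed limit when cut down to $\varepsilon_j\to0$. From a coasting sequence for the $j$th cut design, select a path of duration at least $j$ whose momentum is within $1/j$ of a unit vector. A subsequence of these paths contradicts Lemma 3.3.

Condition (3.1) is open. The vector $c\times\mathbb I_cc$ is a polynomial in $\zeta_1,\dots,\zeta_n$. At $\zeta_1=uE_1$, $\zeta_2=vE_2$, with the other moving masses at the origin, its cubic part is $M^{-2}m_1m_2uv(m_1u^2-m_2v^2)E_3$. So the first condition in (3.1) is generic.

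For $n=2,3$, the second condition follows from $\det S\ne0$, since a nondegenerate quadratic form in at most three variables cannot vanish on a plane. The determinant is rational in the positions and tangents. To see that it is not identically zero, take $\zeta_i'=E_i$ and $\zeta_i-c=\epsilon y_i$. Then
$$S(\dot\theta)=\epsilon\sum_{i<j}m_im_j\Big(\frac{y_i}{d_j}-\frac{y_j}{d_i}\Big)\cdot(E_i\times E_j)\,\dot\theta_i\dot\theta_j+O(\epsilon^3).$$
For suitable $y_i$, the leading matrix has zero diagonal and nonzero off-diagonal entries, so it is nonsingular.

For $n=4$, place all the masses at $\zeta_0$, with tangents spanning $\mathbb R^3$. Then $A_i=m_i\zeta_i'$, so $\dim\ker\Pi=1$ for every $\Lambda$. A small generic displacement of the masses preserves this and gives (3.1). ∎

**Remark 3.7 (On the controlled equations of motion).** Consider a design with a speed limit and the rest-to-rest boundary conditions of [1]. If $|z_b-z_a|/(b-a)$ exceeds the bound in (2.5), every solution of the controlled equations of motion violates the contact conditions, whatever the performance index.

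## 4 Travel at the Friction Limit with Five or More Masses

### 4.1 Null Velocities and Their Brackets

Let $n\ge5$ and fix an interior point $\theta^0$ of $\Theta$. Masses $6,\dots,n$ are locked there and counted as part of the shell, so that $\dim Q=8$. Write $\operatorname{ad}_XY=[X,Y]$. The following lemma is proved in Appendix A.2.

**Lemma 4.1.** *For generic rails, $c(\theta^0)\ne0$, and the following holds at any equilibrium $q_0=(\Lambda_0,\theta^0)$ with $\Gamma=-c/|c|$. The form $\Pi$ is onto $\mathbb R^6$, and $\ker\Pi$ has a local frame $X,Y$ such that*
$$X,\ Y,\ \operatorname{ad}_XY,\ \dots,\ \operatorname{ad}_X^5Y\tag{4.1}$$
*are linearly independent at $q_0$.*

Since $p_3=M\dot h$, the level set $Q_0=\{h=h(q_0)\}$ is a seven-dimensional manifold near $q_0$. The fields (4.1) are tangent to it and span its tangent spaces.

### 4.2 Exact Tracking and Minimum Time

**Theorem 4.2.** *Let $n\ge5$. For every shell, all masses, and generic rails, the equilibrium $q_0$ has the following property. Given a neighborhood $\mathcal U$ of $q_0$ and a smooth curve $x:[a,b]\to\mathbb R^2$ with $\dot x(a)=\dot x(b)=0$, there is a smooth maneuver such that $q(a)=q(b)=q_0$, $q(t)\in\mathcal U$ for all $t$, and the CM follows $x(t)$ exactly, at constant height. This maneuver has $N\equiv Mg$, and it is $\mu$-admissible if $|\ddot x|\le\mu g$.*

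Thus the ball can cross the floor without slipping while its shell never turns by more than a prescribed angle.

*Proof.* Assume $x$ is not constant, since otherwise the ball can stay at rest. Put $p=M(\dot x,0)$ and $F=M(\ddot x,g)$. Let $Z(q)$ be a smooth right inverse of $\Pi$ near $q_0$. For any smooth $u_1,u_2$, a solution of
$$\dot q=Z(q)(p,k)+u_1X+u_2Y,\qquad \dot k=-(re_3+\Lambda c)\times F,\tag{4.2}$$
with $q(a)=q_0$ and $k(a)=0$, stays in $Q_0$ and satisfies (2.2). We must choose $u_1,u_2$, vanishing near $a$ and $b$, so that $q$ stays near $q_0$, $q(b)=q_0$, and $k(b)=0$.

*Step 1: reference paths.* The integrals $\int_a^b y\times F\,dt$, with $y(t)$ horizontal, smooth, and compactly supported in $(a,b)$, fill $\mathbb R^3$. Indeed, if $v\ne0$ is orthogonal to all of them, then $F\times v$ is always vertical. It is also orthogonal to $F$, so it vanishes. As $F_3$ is constant, $F$ is then constant, and the boundary conditions force $x$ to be constant.

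Choose such functions $y_\eta$, linear in $\eta\in\mathbb R^3$, with $\int_a^b y_\eta\times F\,dt=\eta$. Let $\mathcal V$ be a compact neighborhood of $q_0$ in $Q_0$, contained in the interior of $\mathcal U$, on which (4.1) is a frame. The horizontal part of $\Lambda c$ defines a submersion $Q_0\to\mathbb R^2$ at $q_0$, as tilting the ball shows. A local section gives $\eta_0>0$ and a smooth family of paths $\bar q_\eta:[a,b]\to\mathcal V$, $|\eta|\le\eta_0$. Each runs from $q_0$ to $q_0$ and satisfies $\Lambda c=h(q_0)e_3+y_\eta$.

*Step 2: a small loop.* Let $\varphi\ge0$ be smooth and compactly supported in $(0,1)$, with small maximum $\epsilon>0$. With the control $u^0=(\varphi',0)$, the system $dq/d\sigma=u_1X+u_2Y$ takes any $\bar q\in\mathcal V$ along $e^{\varphi(\sigma)X}\bar q$ and back to $\bar q$. The derivative of the endpoint in the direction of a control variation $v$ is
$$\int_0^1\left[v_1X+v_2\,(e^{-\varphi(\sigma)X})_*Y\right](\bar q)\,d\sigma.$$
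Suppose a covector annihilates this for all smooth $v$ with compact support in $(0,1)$. Then it annihilates $X$ and $(e^{-\tau X})_*Y$ for $0\le\tau\le\epsilon$. Differentiating at $\tau=0$ shows that it annihilates (4.1), so it is zero. The derivative is therefore onto $T_{\bar q}Q_0$. By compactness, one finite-dimensional space $\mathcal E$ of variations suffices for all $\bar q\in\mathcal V$.

*Step 3: repeating the loop.* Divide $[a,b]$ into steps $[t_j,t_{j+1}]$ of length $\delta$. On each step put $t=t_j+\delta\sigma$ and $u=\delta^{-1}(u^0+v)(\sigma)$, with $v\in\mathcal E$. In the variable $\sigma$, system (4.2) is a smooth $O(\delta)$ perturbation of the system in Step 2, with $k$ constant. Moreover, $|k|\le2r\int_a^b|F|\,dt$ in all cases.

Apply the implicit function theorem, taking $v$ orthogonal to the kernel of the derivative in Step 2. It applies uniformly for $\bar q\in\mathcal V$, $t_j\in[a,b]$, and bounded $k$. For small $\delta$, it gives $v=O(\delta)$ steering $\bar q_\eta(t_j)$ exactly to $\bar q_\eta(t_{j+1})$, continuously in $\eta$ and $k(t_j)$.

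Doing this on successive steps gives a smooth solution of (4.2) that depends continuously on $\eta$ and ends at $q_0$. It stays within $C_1\epsilon+C_2(\epsilon)\delta$ of $\bar q_\eta$, where $C_1$ is independent of $\epsilon$.

*Step 4: stopping.* Since $\int_a^bF\,dt$ is vertical,
$$k(b)=-\int_a^b(re_3+\Lambda c)\times F\,dt=-\eta+e(\eta),$$
where $e$ is continuous and bounded by a constant times $C_1\epsilon+C_2(\epsilon)\delta$. Choose $\epsilon$ and then $\delta$ so small that $|e|\le\eta_0$ and $q(t)\in\mathcal U$. Brouwer's theorem gives $\eta$ with $e(\eta)=\eta$, and then $k(b)=0$. At both ends $p$, $k$, and $u$ vanish, so $\dot q=0$ there. ∎

**Corollary 4.3.** *For $n\ge5$, every shell, all masses, and generic rails,*
$$2\sqrt{\frac{D-4\mu r}{\mu g}}\le T_\mu(D)\le2\sqrt{\frac{D}{\mu g}}\qquad\text{for all }\mu>0\text{ and }D\ge4\mu r.$$
*The number five cannot be lowered. If $1\le n\le4$, the $\Theta_i$ are intervals, and $d_1,d_2,d_3$ are distinct, then $T_\mu(D)$ grows at least linearly on a nonempty open set of designs.*

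*Proof.* The lower bound is Lemma 2.1. For any duration exceeding $2\sqrt{D/(\mu g)}$, there is a smooth straight rest-to-rest trajectory of length $D$ with $|\ddot x|<\mu g$, and Theorem 4.2 realizes it. The last assertion follows from Theorems 3.5 and 3.6, because restricting smooth functions to a compact subinterval is an open map. ∎

## 5 Summary and Future Work

Unlimited motors do not remove the top speed of a ball with distinct principal moments and one generic rail, or of a ball with two to four sufficiently short rails satisfying (3.1). With five masses on generic rails, the ball can travel as fast as a particle whose acceleration is bounded by $\mu g$.

The constant in (2.5) comes from compactness and is not explicit. The maneuvers of Theorem 4.2 use very fast vibrations, so they describe the limits of the model rather than a practical gait. We have not decided the case of two to four masses on long rails, or that of four short rails for which (3.1) fails. Theorem 3.6 applies to straight and circular rails, but the generic conditions of Theorem 3.5 and Lemma 4.1 remain to be checked for those shapes.

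## A Calculations for Generic Rails

### A.1 One Mass: Proof of Lemma 3.4

**Balanced positions.** With $y=c-\zeta_0$ and $\kappa=m_0M/m_1$, we have $\mathbb I_c=\mathbb I+\kappa(|y|^2-yy^{\mathsf T})$. A point $c\ne0$ is therefore balanced exactly when, for some $\lambda$,
$$(\lambda-\mathbb I)c=\tau\zeta_0,\qquad \tau=\kappa(c-\zeta_0)\cdot c.$$
If $\lambda\notin\{d_1,d_2,d_3\}$, then $c=\tau v$ with $v=(\lambda-\mathbb I)^{-1}\zeta_0$, and $1=\kappa(\tau|v|^2-\zeta_0\cdot v)$. This gives at most one $c$ for each $\lambda$.

If $\lambda=d_l$, the first equation defines a linear space of pairs $(c,\tau)$ of dimension at most two. This space contains $(E_l,0)$, so the quadratic part of the second equation does not vanish on it. The solutions thus have dimension at most one. Since $c$ is an invertible affine function of $\zeta$, part 1 follows.

**The rank of $W=W_1$.** Put $w=\zeta-\zeta_0$ and $s_0=r\Gamma+\zeta_0$. A vector $v\in\ker W$ is a velocity of the mass relative to the shell for which $P=K=0$ with a suitable $\Omega$. The map $v\mapsto\Omega$ is linear and injective on $\ker W$.

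The shell has linear momentum $m_0\Omega\times s_0$, and the mass has the opposite momentum. The total angular momentum about $\zeta_0$ vanishes, so
$$\mathbb I\Omega=m_0w\times(\Omega\times s_0)=m_0\left[(w\cdot s_0)\Omega-(w\cdot\Omega)s_0\right].$$
If $\dim\ker W\ge2$, we can choose $\Omega\ne0$ orthogonal to $w$. It is then an eigenvector of $\mathbb I$, hence parallel to some $E_l$. Consequently $\operatorname{rank}W\ge2$ whenever $w_1w_2w_3\ne0$.

**Injectivity of $\Pi$.** If the coefficient $S$ of (2.4) is nonzero, then $\Pi$ is injective and $A=W\zeta'\ne0$. The polynomial $S\det\mathbb I_c$ in $(\zeta,\zeta')$ is not zero, since its part linear in $w$ is a nonzero multiple of $w\cdot(\zeta'\times\mathbb I^{-1}\zeta')$.

**Paths with constant momentum.** Consider such a path on an interval where $\dot\theta$, $S$, and $w_1w_2w_3$ are nonzero, and use $\theta$ as the independent variable. Let $\tilde\Omega,\tilde P,\tilde K$ denote $\Omega,P,K$ divided by $\dot\theta$, and put $\nu=\ddot\theta/\dot\theta^2$. Then
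$$\Gamma'=\Gamma\times\tilde\Omega,\qquad \tilde P'=\tilde P\times\tilde\Omega-\nu\tilde P,\qquad \tilde K'=\tilde K\times\tilde\Omega-\nu\tilde K.$$
Let $\xi=(\Gamma,\tilde K)\in\mathbb S^2\times\mathbb R^3$. By (2.1), $\tilde\Omega$ and $\tilde P$ are rational functions of $(\xi,\zeta,\zeta')$. Differentiating $W\zeta'=\tilde P-M(\mathbb I_c^{-1}\tilde K)\times s$ gives
$$W\zeta''+\nu A=f(\xi,\zeta,\zeta')$$
with $f$ rational. Taking the dot product with $A$ expresses $\nu$, and hence $\xi'$, rationally in $(\xi,\zeta,\zeta',\zeta'')$. Taking the cross product with $A$ and differentiating five more times gives
$$A\times W\zeta^{(j)}=f_j(\xi,\zeta,\dots,\zeta^{(j-1)}),\qquad j=2,\dots,7.\tag{A.1}$$
The $f_j$ are rational, regular where $A\ne0$, and independent of the rail.

Where $A\ne0$ and $\operatorname{rank}W\ge2$, the map $v\mapsto A\times Wv$ is nonzero. Each equation (A.1) then confines $\zeta^{(j)}$ to an affine space of dimension at most two. These solutions $(\xi,\zeta,\dots,\zeta^{(7)})$ form a semialgebraic set of dimension at most $5+6+6\cdot2=23$.

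Neither projection nor Zariski closure increases the dimension of a semialgebraic set [15, §2.8]. So a nonzero polynomial $\mathcal P_0$ vanishes on the projection of this set to $\mathbb R^{24}$. The polynomial $\mathcal P=\mathcal P_0\,w_1w_2w_3\,S\det\mathbb I_c$ proves part 2. ∎

### A.2 Five Masses: Proof of Lemma 4.1

The conclusion is an open condition on the design and is invariant under rotations about the vertical, so it suffices to prove density.

**Choice of positions.** With $\Gamma=-c/|c|$, the function $\prod_{i=1}^5\det W_i$ is analytic on the connected set of positions with $c\ne0$. It is nonzero when all five masses are near $\zeta_0$, since $W_i$ is then near $m_i\operatorname{Id}$. After a perturbation we may assume that, at $q_0$, we have $c\ne0$, all $W_i$ are invertible, and no three of the five masses are collinear. Fix these positions.

**Choice of frame.** Where $A_1,A_2,A_3$ are independent, $\Pi$ is onto. Let $X$ and $Y$ be the null fields with $(\dot\theta_4,\dot\theta_5)=(1,1)$ and $(0,1)$. It suffices that the vectors $\Pi(\operatorname{ad}_X^jY)$, $1\le j\le5$, form a basis of the five-dimensional space $H=\{(p,k):p_3=0\}$. Their determinant at $q_0$ is a rational function of finitely many derivatives of the rails. We need only one example for which it is nonzero.

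**The exterior derivative of $\Pi$.** As one-forms, $p=Mr\,\omega\times e_3+M\,d(\Lambda c)$ and $k=\int y\times dy\,dm$, where $y$ is the spatial position of a particle relative to the CM. For null velocities $U,V$, it follows that
$$dp(U,V)=Mr(\omega_U\times\omega_V)\times e_3,\qquad dk(U,V)=2\int v_U\times v_V\,dm,\tag{A.2}$$
where $v_U,v_V$ are the particle velocities. Thus $R=d\Pi(X,Y)$ at $q_0$ is a rational function of the tangents $\tau=(\zeta_1',\dots,\zeta_5')$ alone.

**The values of $R$ span $H$.** Suppose a linear functional $\ell$ on $H$ annihilates $R$ on a nonempty open set of tangents. By rationality and continuity, $\ell\circ d\Pi$ vanishes on $\ker\Pi$ for all tangents for which $\Pi$ is onto.

Allow the masses arbitrary velocities $v_i$ relative to the shell. These define a null velocity when $\sum W_iv_i=0$. Let $U$ be a null velocity that moves only two masses relative to the shell, and let $V$ be one that moves only the other three. Their vectors $W_iv_i$ have the forms $(b_1,-b_1)$ and $(b_2,b_3,-b_2-b_3)$. If $b_1,b_2,b_3$ are independent, take the five relative velocities as tangents. Then $\Pi$ is onto and $U,V\in\ker\Pi$. By continuity, $\ell$ annihilates (A.2) for all such pairs $U,V$.

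The relative velocities of three noncollinear masses can supply any linear and angular momentum. Those of two distinct masses supply a five-dimensional space of momenta. Hence $\omega_V$ is arbitrary, and $\omega_U$ ranges over at least a plane.

First take $U$ with $\Omega_U=0$ and $m_iv_i=-m_jv_j=w$, where $w=\zeta_i-\zeta_j$. Then (A.2) gives
$$dp(U,V)=0,\qquad dk(U,V)=2\Lambda_0\left[w\times(\Omega_V\times w)\right].$$
These values fill $\Lambda_0w^\perp$. Using two pairs with nonparallel $w$ shows that $\ell$ depends only on $p$. For general $U$ and $V$, the vectors $\omega_U\times\omega_V$ span $\mathbb R^3$, so the values of $dp$ span the horizontal plane. Therefore $\ell=0$.

**Construction of the example.** Let $X_i(\tau)$ be the $\theta_i$-component of $X$. Choose a convex open set of tangents on which $A_1,A_2,A_3$ are independent and all $X_i$ and $\tau_i$ are nonzero. It contains five points with independent values of $R$. Take a polynomial arc $\tau(\sigma)$ in this set passing sufficiently close to them.

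The components of $R(\tau(\sigma))$ are then linearly independent analytic functions, so their Wronskian is nonzero somewhere, say at $\sigma=0$. Taking $\theta^0=0$, define curves $\gamma_i$ near $0$ by
$$\theta_i(\sigma)=\int_0^\sigma X_i(\tau(\sigma'))\,d\sigma',\qquad \gamma_i'(\theta_i(\sigma))=\tau_i(\sigma),\qquad\gamma_i(0)=0.$$
Consider the rails $\zeta_i(0)+\epsilon\gamma_i(\theta_i)$, and use coordinates $(\psi,\theta)$ with $\Lambda=\Lambda_0\exp(\epsilon\hat\psi)$. The fields $X,Y$ and the form $\alpha=\Pi/\epsilon$ extend smoothly to $\epsilon=0$, and $(\alpha,d\theta_4,d\theta_5)$ remains a coframe there. At $\epsilon=0$, $\alpha$ is a combination of $d\psi$ and the $d\gamma_i$ with constant coefficients. Hence $d\alpha=O(\epsilon)$. Because (A.2) is bilinear in the velocities,
$$d\alpha(X,Y)=\epsilon R(\gamma'(\theta))+O(\epsilon^2).$$

Put $Y_j=\operatorname{ad}_X^jY$. Since $\alpha(X)=0$,
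$$\alpha(Y_{j+1})=X\big(\alpha(Y_j)\big)-d\alpha(X,Y_j).$$
For $j\ge1$, the field $Y_j$ has no $\theta_4$- or $\theta_5$-component, so $Y_j=O(\epsilon)$ whenever $\alpha(Y_j)=O(\epsilon)$. All quantities are smooth in $\epsilon$, so the error terms may be differentiated. Induction gives
$$\alpha(Y_j)=-\epsilon\,X^{j-1}\left[R(\gamma'(\theta))\right]+O(\epsilon^2),\qquad1\le j\le5.$$
At $\epsilon=0$, the integral curve of $X$ through the origin has $\theta=\theta(\sigma)$. The determinant of these five vectors at the origin is therefore $-\epsilon^5$ times the Wronskian, plus $O(\epsilon^6)$. It is nonzero for small $\epsilon>0$. ∎
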